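# Tightness of the Semidefinite Relaxation of Robust Transmit Beamforming up to the Feasibility Threshold in Large Symmetric Rayleigh Systems

Claude

*Autonomous unpublished manuscript*

This paper studies power minimization in a multiuser MISO downlink under worst-case signal-to-interference-plus-noise ratio (SINR) constraints with spherical channel errors. In simulations with random channels, the semidefinite programming (SDP) relaxation of this problem nearly always has a rank-one solution when it is feasible. We prove a large-system form of this observation. The users share one SINR target, one noise variance and one error radius $\epsilon$. The channel estimates are i.i.d. Rayleigh, and the numbers of users and antennas grow proportionally. We find an explicit critical radius $\epsilon_c$, determined by the Marchenko–Pastur law. For every fixed $\epsilon>\epsilon_c$, the relaxation is infeasible with probability tending to one. For every fixed $0<\epsilon<\epsilon_c$, with probability tending to one, it is feasible and its solution has rank exactly one for all users simultaneously. Below the threshold we also obtain the limiting optimal power, an asymptotically optimal beamformer computed from one singular value decomposition, and an asymptotically least favorable channel.

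## 1. Introduction

With perfect channel state information (CSI), minimum-power downlink beamforming under SINR constraints is solved exactly by its SDP relaxation [1]. If each channel is known only to lie in a ball around an estimate, the relaxation is still a tractable SDP [2], but the usual proofs of exactness break down. Higher-rank solutions have been reported [3, 6]. Yet experiments with Gaussian channel estimates return rank-one solutions in almost every feasible trial, even where feasibility itself is becoming rare [6, Table 1]. Ma et al. [6] call this the rank-one solution mystery.

Several sufficient conditions for tightness are known. Wang and Shi [3] prove tightness under their Assumption A, which requires each user to have a unique worst-case error at the optimum. Chang et al. [4] use a different uniqueness condition. Song et al. [5] prove tightness when $\epsilon^2<\gamma\sigma^2/v^*$, where $\gamma$ is the target, $\sigma^2$ the noise variance and $v^*$ the optimal power. Ma et al. [6] prove it when, for $K$ users, the squared distance of each estimate from the span of the others exceeds $\epsilon^2[1+K+(K-1/K)\gamma]$. The first two conditions concern the unknown solution. For channels of unit norm, the last two require $\epsilon^2=O(1/K)$, whereas we show that the problem can remain feasible for radii of constant order.

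This paper covers the whole interior of the limiting feasible region, for users with equal parameters and Gaussian estimates. This is the setting of the experiments in [3, 4, 6]. The critical value $\epsilon_c^2$ is the limit of $1/K$ times the sum of the smallest $K/(1+\gamma)$ eigenvalues of the Gram matrix of the estimates. Theorem 9 shows that the relaxation is infeasible above $\epsilon_c$ and exactly tight below it, with probability tending to one. This holds for every fixed target and every fixed ratio of users to antennas. In particular, the limit has no interval of radii in which the relaxation is feasible but not tight.

The proof takes from [3] the idea of examining the worst-case errors. We show that their dual distributions have vanishing variance, and then apply a rank criterion from [5] and [6, Fact 3]. The main difficulty is to obtain this for every user, because near $\epsilon_c$ the problems defining the worst-case errors become asymptotically degenerate (Proposition 10). We first prove stability on average over the users. We then pass to every user by comparing nearby instances and using Gaussian isoperimetry.

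Large-system analyses are available for perfect CSI [7, 8] and for stochastic errors with prescribed precoders [9]. Our use of the singular vectors of the estimate follows an idea familiar from minimax mean-square-error design under a single matrix-norm error bound [10]. The interpretation of the dual as a relaxed choice of channels is due to [4, 6].

Section 2 gives the model, the threshold and a scalar limit problem. Section 3 studies the optimal solutions of the relaxation. Section 4 treats the dual and proves the main theorem. Section 5 contains examples, and Section 6 concludes.

*Notations.* The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the trace norm of a matrix or the $\ell^1$ norm of a vector. The positive part is $(\cdot)_+$. "With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$.

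Constants $C,a>0$ may change from line to line and depend only on the channel model and on $\gamma,\sigma,\epsilon$. **The letter $\eta$ denotes any quantity of absolute value at most $CK^{-a}$.** Thus $|\eta|^{1/2}$ and $\eta\log K$ may again be written as $\eta$. Throughout, $K$ is sufficiently large.

## 2. Signal Model and Problem Formulation

*2.1. Robust Transmit Beamforming Problem.* A base station with $M$ antennas serves $K$ single-antenna users with beamformers $g_k\in\mathbb C^M$. It has estimates $H=[h_1,\dots,h_K]$, and the channel of user $k$ lies in $\mathcal U_k=\{x:\|x-h_k\|\le\epsilon\}$. The parameters $\gamma,\sigma,\epsilon>0$ are fixed. The robust problem is

$$
\min\ \sum_k\|g_k\|^2\quad\text{s.t.}\quad \frac{|x^Hg_k|^2}{\sum_{i\ne k}|x^Hg_i|^2+\sigma^2}\ge\gamma\quad\forall x\in\mathcal U_k,\ \forall k.\tag{RP}
$$

Replace $g_kg_k^H$ by $G_k\succeq0$ and put

$$
\beta=\frac{\gamma}{1+\gamma},\qquad S=\sum_iG_i,\qquad X_k=\frac{G_k}{\gamma}-\sum_{i\ne k}G_i=\frac{G_k}{\beta}-S .
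$$

The relaxed problem is

$$
\min\ \operatorname{Tr}S\quad\text{s.t.}\quad G_k\succeq0,\quad x^HX_kx\ge\sigma^2\quad\forall x\in\mathcal U_k,\ \forall k.\tag{RPR}
$$

*2.2. Random Channel Estimates.* Let $t_1\ge\dots\ge t_K\ge0$ be the eigenvalues of $(H^HH)^{1/2}$, and let $\nu_K$ be their empirical distribution.

**Assumption R.** The ratio $K/M$ tends to some $c\in(0,\infty)$. The $h_k$ are independent $\mathcal{CN}(0,\Theta/M)$ vectors, with $\operatorname{Tr}\Theta=M$ and $\|\Theta\|\le C$. There are $a_0>0$ and a probability law $\nu$ such that the Kolmogorov distance between $\nu_K$ and $\nu$ is at most $K^{-a_0}$ w.h.p. The law $\nu$ has a bounded density on $(0,\infty)$ and possibly an atom at $0$.

Assumption R holds for the *i.i.d. Rayleigh model*, where $\Theta=I$ and $M=\lceil K/c\rceil$. Indeed, the Marchenko–Pastur theorem holds in Kolmogorov distance with a polynomial rate in probability [12, Chapter 8]. In this model $\nu$ has mass $(1-1/c)_+$ at $0$ and density

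$$
\frac{\sqrt{(t_+^2-t^2)(t^2-t_-^2)}}{\pi ct}\quad\text{on }[t_-,t_+],\qquad t_\pm=|1\pm\sqrt c|.\tag{1}
$$

Assumption R is in force from now on, and $\mathbb E$ denotes expectation over $t\sim\nu$. Since $\|H\|\le C$ w.h.p. and $\|H\|_F^2/K\to1$ in probability, $\nu$ has compact support and $\mathbb Et^2=1$. With $Q$ the quantile function of $\nu$, define

$$
\epsilon_c^2=\int_0^{1/(1+\gamma)}Q(u)^2\,du<1.\tag{2}
$$

We use two standard concentration facts [13].

**(C1)** Let $A$ be Hermitian of order $K$ with $\|A\|\le C$, and let $O$ be an independent Haar unitary matrix. Then w.h.p. every diagonal entry of $O^HAO$ is within $K^{-1/3}$ of $\operatorname{Tr}A/K$. This follows from Lévy's inequality and a union bound. Note that $HO$ has the same law as $H$.

**(C2)** If $\mathcal F$ is closed and $\Pr(H\in\mathcal F)\ge1/2$, then the Frobenius distance from $H$ to $\mathcal F$ is at least $r$ with probability at most $\exp(-Mr^2/\|\Theta\|)$. This is Gaussian isoperimetry.

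**Lemma 1.** *If $\epsilon>\epsilon_c$, then (RPR), and hence (RP), is infeasible w.h.p.*

*Proof.* Let $n=\lfloor\beta K\rfloor$, and let $H_n$ retain only the $n$ largest singular values of $H$. Then $\|H-H_n\|_F^2/K\to\epsilon_c^2$ in probability. By (C1), w.h.p. every column of $(H-H_n)O$ has norm less than $\epsilon$. Hence w.h.p. there are $x_k\in\mathcal U_k$ that all lie in a subspace of dimension at most $n$.

We finish with the user-capacity argument of [11]. Suppose that $\{G_k\}$ is feasible, and compress all matrices to this subspace. For small $\iota>0$, the constraints give

$$
\beta\le\frac{x_k^HG_kx_k}{x_k^H(S+\iota I)x_k}\le\operatorname{Tr}\big((S+\iota I)^{-1}G_k\big).
$$

Summing over $k$ gives $\beta K<n$, a contradiction. ∎

*2.3. A Scalar Problem.* From here through Lemma 8, let $0<\epsilon<\epsilon_c$. For $\lambda,\rho>0$ define

$$
\Psi(\lambda)=\sup\Big\{\mathbb E\frac1{1+\lambda y(t)^2}:\ \mathbb E(t-y(t))^2\le\epsilon^2\Big\},\qquad
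J_t(y)=\frac{\rho}{\lambda(1+\lambda y^2)}-(y-t)^2,\tag{3}
$$

where the supremum is over real measurable functions.

**Lemma 2.** *The equation $\Psi(\lambda)=1/(1+\gamma)$ has a unique solution $\lambda>0$. For this $\lambda$ there is $\rho>0$ such that the largest maximizer $y=y(t)$ of $J_t$, together with $z=\lambda y^2/(1+\lambda y^2)$, satisfies*

$$
\mathbb E(t-y)^2=\epsilon^2,\qquad\mathbb Ez=\beta.
$$

*Moreover, $y$ is nondecreasing, $0\le y\le t$, and*

$$
t=y+\frac{\rho y}{(1+\lambda y^2)^2},\qquad \rho z(1-z)\le1.\tag{4}
$$

*Proof.* First let $\lambda,\rho$ be arbitrary. All maximizers lie in $[0,t]$, and the equation in (4) is stationarity. At a stationary point $y$, expansion gives

$$
J_t(x)-J_t(y)=(x-y)^2\Big[\rho z(1-z)-1-\frac{\rho(1-\lambda xy)^2}{(1+\lambda x^2)(1+\lambda y^2)^2}\Big].\tag{5}
$$

At a maximizer the bracket is nonpositive for $x\ne y$, and hence for all $x$ by continuity. If $y>0$, taking $x=1/(\lambda y)$ proves the inequality in (4). If $y=0$, it is trivial.

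If $y,y'$ maximize $J_t,J_{t'}$, adding the two optimality inequalities gives $(t-t')(y-y')\ge0$. Thus $y$ is monotone, and the maximizer is unique outside a countable subset of $(0,\infty)$. By dominated convergence, $\mathbb E(t-y)^2$ is continuous in $\rho$. By (4), it tends to $0$ as $\rho\to0$ and to $1$ as $\rho\to\infty$. It therefore equals $\epsilon^2$ for some $\rho$. Pointwise maximality then shows that this $y$ attains $\Psi(\lambda)$.

The function $\Psi$ is Lipschitz in $\log\lambda$ and tends to $1$ as $\lambda\to0$. It is strictly decreasing, since the supremum is attained at a function that is not almost surely zero.

It remains to exclude that $\Psi(\lambda)\ge1-\beta$ for all $\lambda$. In that case, for $b>0$, the event $\{y\le b\}$ would have probability at least $1-\beta-(1+\lambda b^2)^{-1}$. On this event $t-y\ge(t-b)_+$. Letting $\lambda\to\infty$ gives $\epsilon^2\ge\int_0^{1-\beta}(Q-b)_+^2$. Letting $b\to0$ contradicts $\epsilon<\epsilon_c$. ∎

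Fix these $\lambda,\rho$ and set

$$
m=\frac{\sigma}{\sqrt{\mathbb Ez(1-z)}},\qquad\alpha=\frac{\lambda m^2}{\rho},\qquad w(t)=\frac{\lambda m\,y(t)}{1+\lambda y(t)^2}.
$$

Then $yw=mz$ and $w^2=\alpha\rho z(1-z)$. Lemma 2 yields

$$
w^2\le\alpha,\qquad(\alpha-w^2)y+mw=\alpha t,\tag{6}
$$

$$
\mathbb Ew^2=\lambda\sigma^2,\qquad\mathbb E\,yw=\beta m,\qquad\mathbb E(yw)^2=\beta m^2-\sigma^2.\tag{7}
$$

The functions $y,z,w$ have bounded variation on bounded intervals. A value of $w$ arises from at most two values of $y$, and $y$ determines $t$ by (4). Hence $w$ is not almost surely constant, so

$$
\lambda\sigma^2<\operatorname{ess\,sup}w^2.\tag{8}
$$

## 3. SDP Relaxation for Problem (RP)

By the S-procedure [2, 14], (RPR) is equivalent to

$$
\begin{aligned}
\min\ &\operatorname{Tr}S\quad\text{s.t.}\quad G_k\succeq0,\quad\alpha_k\ge0,\\
&q_k(x):=x^HX_kx+\alpha_k(\|x-h_k\|^2-\epsilon^2)-\sigma^2\ge0\quad\forall x\in\mathbb C^M,\ \forall k.
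\end{aligned}\tag{SDR}
$$

Each condition $q_k\ge0$ is a linear matrix inequality of order $M+1$. It implies

$$
D_k:=X_k+\alpha_kI\succeq0,\qquad\|D_kx-\alpha_kh_k\|^2\le\|D_k\|\,q_k(x).\tag{9}
$$

For the second inequality, evaluate $q_k$ at $x-(D_kx-\alpha_kh_k)/\|D_k\|$.

We now construct a reference solution. Call a matrix $H^\circ$ *regular* if it has the following properties.

* $\|H^\circ\|\le C_0$, and $|(h_j^\circ)^Hh_k^\circ|^2\le C_0(\log K)/K$ for $j\ne k$.
* Its empirical law $\nu_K$ is within $K^{-a_0}$ of $\nu$ in Kolmogorov distance.
* For each $\varphi\in\{t^2,(t-y)^2,w^2,yw,(yw)^2\}$, the diagonal entries of $\varphi\big(((H^\circ)^HH^\circ)^{1/2}\big)$ are within $K^{-1/3}$ of their average.

For a large constant $C_0$, the random estimate is regular w.h.p. This follows from Gaussian tail bounds, Assumption R and (C1).

Let $H^\circ=UTV^H$ be a compact singular value decomposition of a regular matrix, and define

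$$
W=[w_1,\dots,w_K]=U\,w(T)\,V^H,\qquad Y=[y_1,\dots,y_K]=U\,y(T)\,V^H.\tag{10}
$$

Put $r=C_1\sqrt{(\log K)/K}$, with $C_1$ fixed so that $Mr^2/\|\Theta\|\ge2\log K$.

**Lemmas 3–8 are deterministic. In them, $H^\circ$ is regular, $W$ and $Y$ are given by (10), and (SDR) is posed at any $H$ with $\|H-H^\circ\|_F\le r$.**

Write $d_k=y_k-h_k$ and $B=W^HY$. The matrix $B$ is Hermitian. Let $S^\circ,X_k^\circ,D_k^\circ,q_k^\circ$ be the quantities above for the data $H$ and the choice $G_k=w_kw_k^H$, $\alpha_k=\alpha$. By the definition of $w$ and by (6),

$$
S^\circ\preceq\alpha I,\qquad(I+\lambda YY^H)W=\lambda mY,\qquad(\alpha I-S^\circ)Y+mW=\alpha H^\circ.\tag{11}
$$

The matrices $W,Y,H$ have bounded norms. Regularity, bounded variation and (7) give, uniformly in $k$,

$$
\begin{gathered}
\|h_k\|^2=1+\eta,\qquad\|d_k\|^2=\epsilon^2+\eta,\qquad\|w_k\|^2=\lambda\sigma^2+\eta,\\
B_{kk}=\beta m+\eta,\qquad\sum_j|B_{jk}|^2=\beta m^2-\sigma^2+\eta.
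\end{gathered}\tag{12}
$$

Consequently $y_k^HX_k^\circ y_k=\sigma^2+\eta$, and

$$
\|X_k^\circ y_k+\alpha d_k\|\le\eta,\qquad q_k^\circ(y_k+e)=e^HD_k^\circ e+\eta(1+\|e\|),\qquad D_k^\circ\succeq\alpha I-S^\circ\succeq0.\tag{13}
$$

Let $\Pi_k$ be the orthogonal projector onto $w_k^\perp$.

**Lemma 3.** *Some multiple $(1+\eta)W$ is feasible for (RP). Every optimal solution of (SDR) satisfies*

$$
\operatorname{Tr}S=K(\lambda\sigma^2+\eta),\qquad\|S\|+\alpha_k+\|D_k\|\le C,\qquad\sum_k\operatorname{Tr}(\Pi_kG_k)+\sum_kq_k(y_k)\le\eta K.
$$

*Proof.* By (13), $x^HX_k^\circ x\ge\sigma^2-\eta$ on $\mathcal U_k$. Rescaling gives feasibility, and therefore $\operatorname{Tr}S\le K(\lambda\sigma^2+\eta)$.

The inequality $q_k(h_k)\ge0$ gives $\alpha_k\le C\|G_k\|$. In particular, the minimum is attained and $\sum_k\alpha_k\le CK$. Summing $D_k\succeq0$ over $k$ gives

$$
(K-1/\beta)\|S\|\le\sum_k\alpha_k.\tag{14}
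$$

Thus $\|S\|\le C$. Since $G_k\preceq S$, the bounds on $\alpha_k$ and $D_k$ follow.

Define $Z_k^\circ=I+\lambda YY^H-(\lambda m/B_{kk})y_ky_k^H$. By (11), $Z_k^\circ w_k=0$. At most one eigenvalue of $Z_k^\circ$ is less than $1$, so $Z_k^\circ\succeq\Pi_k$. For any positive semidefinite $G_1,\dots,G_K$, (12) gives

$$
\sum_k\operatorname{Tr}(Z_k^\circ G_k)=(1+\eta)\operatorname{Tr}S-\lambda\sum_ky_k^HX_ky_k.\tag{15}
$$

At an optimum, $y_k^HX_ky_k=q_k(y_k)+\sigma^2+\eta$. Hence

$$
0\le\sum_k\operatorname{Tr}(\Pi_kG_k)+\lambda\sum_kq_k(y_k)\le\operatorname{Tr}S-K\lambda\sigma^2+\eta K\le\eta K.
$$

This proves the remaining assertions. ∎

To identify the individual powers, we use the real symmetric matrix

$$
L=\operatorname{diag}(B_{kk}^2/\beta)-\big(|B_{jk}|^2\big)_{j,k}.
$$

Its off-diagonal entries are nonpositive, and its row sums are $\sigma^2+\eta$ by (12). Diagonal dominance gives

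$$
\|L\xi\|_1\ge\tfrac12\sigma^2\|\xi\|_1\qquad(\xi\in\mathbb R^K).\tag{16}
$$

**Lemma 4.** *Every optimal solution of (SDR) satisfies*

$$
\sum_k\|G_k-w_kw_k^H\|_1\le\eta K,\qquad\|S-S^\circ\|_F^2\le\eta K,\qquad\sum_k|\alpha_k-\alpha|^2\le\eta K.
$$

*Proof.* Let $\tau_k=w_k^HG_kw_k/\|w_k\|^4$ and $E_k=G_k-\tau_kw_kw_k^H$. The block decomposition along $w_k$ and $w_k^\perp$ gives

$$
\|E_k\|_1\le\operatorname{Tr}(\Pi_kG_k)+2\big(\|G_k\|\operatorname{Tr}(\Pi_kG_k)\big)^{1/2}.
$$

So $\sum_k\|E_k\|_1\le\eta K$ by Lemma 3. For Hermitian $A$ we have $\sum_k|y_k^HAy_k|\le\|Y\|^2\|A\|_1$. It follows that

$$
\sum_k|y_k^HX_ky_k-(L\tau)_k|\le\eta K.
$$

Lemma 3 also gives $\sum_k|y_k^HX_ky_k-\sigma^2|\le\eta K$. Thus $\|L(\tau-\mathbf 1)\|_1\le\eta K$, and (16) proves the first assertion. The second follows because $\|S-S^\circ\|\le C$.

For the third, write

$$
(\alpha_k-\alpha)d_k=(D_ky_k-\alpha_kh_k)-(X_k^\circ y_k+\alpha d_k)-(X_k-X_k^\circ)y_k.
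$$

The squared norms of each of the three terms sum over $k$ to at most $\eta K$. For the first term, use (9) and Lemma 3. For the second, use (13). For the third, use the two assertions already proved and $\|Y\|\le C$. Finally, $\|d_k\|^2=\epsilon^2+\eta$. ∎

The matrices $D_k$ may be singular. The next lemma shows that, on average, $d_k$ nearly avoids their small eigenvalues.

**Lemma 5.** *For $0<s<1$, let $v_k=(D_k^\circ+sI)^{-1}d_k$. Then $\|v_k\|\le C/s$, and every optimal solution satisfies*

$$
\sum_k\|d_k-D_k^\circ v_k\|^2\le K(C\sqrt s+\eta),\qquad\sum_k\|d_k-D_kv_k\|^2\le K(C\sqrt s+s^{-4}\eta).
$$

*All constants and exponents are independent of $s$.*

*Proof.* The bound on $v_k$ is immediate. Let $A=(\alpha+s)I-S^\circ$. By (13),

$$
\|d_k-D_k^\circ v_k\|^2=s^2\|v_k\|^2\le s\,d_k^H(D_k^\circ+sI)^{-1}d_k\le s\,d_k^HA^{-1}d_k.
$$

With $t_i$ the singular values of $H^\circ$, the sum over $k$ is at most

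$$
2r^2+2\sum_{t_i>0}(t_i-y(t_i))^2\frac{s}{s+\alpha-w(t_i)^2}.
$$

A term with $\alpha-w^2>\sqrt s$ is at most $C\sqrt s$. For any other term, the identity

$$
\alpha t-m\sqrt\alpha=(\alpha-w^2)y-m(\sqrt\alpha-w)
$$

from (6) shows that $|t_i-m/\sqrt\alpha|\le C\sqrt s$. Since $\nu$ has a bounded density on $(0,\infty)$, there are at most $K(C\sqrt s+\eta)$ such terms. This proves the first estimate.

Next, $Av_k=d_k-w_k(w_k^Hv_k)/\beta$. Hence $N=[v_1,\dots,v_K]$ satisfies

$$
N=A^{-1}\big(Y-H-W\operatorname{diag}(w_k^Hv_k/\beta)\big),\qquad\|N\|\le Cs^{-2}.
$$

Lemma 4 now gives $\sum_k\|(D_k-D_k^\circ)v_k\|^2\le s^{-4}\eta K$, and the second estimate follows. ∎

## 4. Tightness of SDR

It is convenient to write the dual variables as finite nonnegative measures $\pi_k$ on $\mathbb C^M$. Put $\lambda_k=\pi_k(\mathbb C^M)$ and $R_k=\int xx^H\,d\pi_k$. The dual is

$$
\max\ \sigma^2\sum_k\lambda_k\quad\text{s.t.}\quad\int\|x-h_k\|^2d\pi_k\le\lambda_k\epsilon^2,\quad Z_k:=I+\sum_{j\ne k}R_j-\frac{R_k}{\gamma}\succeq0.\tag{D-SDR}
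$$

This is the usual SDP dual [3, 4], with the $k$th multiplier written as the second-moment matrix of $(x,1)$. Any positive semidefinite matrix with positive last diagonal entry has such a representation. If that entry is zero, the first constraint forces the whole multiplier to vanish.

A feasible (SDR) is strictly feasible. To see this, replace $(G_k,\alpha_k)$ by $(2G_k+\iota' I,\,2\alpha_k+\iota)$ with $0<\iota'\ll\iota\ll1$. Thus strong duality holds and the dual optimum is attained [14].

Take arbitrary Hermitian matrices $\tilde G_k$, real numbers $\tilde\alpha_k$ and centers $\tilde h_k$, and let $\tilde q_k$ be the associated quadratics. Expansion gives

$$
\begin{aligned}
\sum_k\operatorname{Tr}\tilde G_k-\sigma^2\sum_k\lambda_k={}&\sum_k\operatorname{Tr}(Z_k\tilde G_k)+\sum_k\int\tilde q_k\,d\pi_k\\
&+\sum_k\tilde\alpha_k\Big(\lambda_k\epsilon^2-\int\|x-\tilde h_k\|^2d\pi_k\Big).
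\end{aligned}\tag{17}
$$

From now on, $\{G_k,\alpha_k\}$ and $\{\pi_k\}$ are any primal and dual optimal solutions. Since $q_k(0)\ge0$, we have $\alpha_k>0$. Complementary slackness and Lemma 3 give

$$
Z_kG_k=0,\qquad\int\|x-h_k\|^2d\pi_k=\lambda_k\epsilon^2,\qquad\sum_k\lambda_k=K(\lambda+\eta).\tag{18}
$$

In particular, the last sum in (17) vanishes when $\tilde h_k=h_k$ for all $k$.

We first show that no user has a large multiplier. The idea is to give that user a private spatial direction.

**Lemma 6.** *We have $\max_k\lambda_k\le C\log K$.*

*Proof.* By (8), we can fix constants $p,p_1$ with $\lambda\sigma^2<p<p_1<\operatorname{ess\,sup}w^2$.

We claim that $\alpha_j\ge p_1$ for every $j$. Otherwise, $G_j\succeq0$ and $G_j\succeq\beta(S-\alpha_jI)$, together with Lemma 4, give

$$
\operatorname{Tr}G_j\ge\beta\operatorname{Tr}(S-p_1I)_+\ge\beta K\big(\mathbb E(w^2-p_1)_+-\eta\big).
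$$

This contradicts $\operatorname{Tr}G_j\le\|w_j\|^2+\eta K$. Also, (14) and Lemma 4 give $\|S\|\le\alpha+\eta$.

Fix $k$. Put $u=h_k/\|h_k\|$ and $P=I-uu^H$, and define

$$
\tilde G_k=p\,uu^H,\quad\tilde\alpha_k=\max\{\alpha,\|S\|\},\qquad\tilde G_j=PG_jP,\quad\tilde\alpha_j=\alpha_j\quad(j\ne k).
$$

Let $j\ne k$, and write $\xi=u^Hx$ and $\zeta=u^Hh_j$. We have $\tilde X_j\succeq PX_jP-p\,uu^H$ and

$$
\|x-h_j\|^2=\|Px-h_j\|^2-|\zeta|^2+|\xi-\zeta|^2.
$$

Therefore

$$
\tilde q_j(x)\ge q_j(Px)+\alpha_j|\xi-\zeta|^2-p|\xi|^2-\alpha_j|\zeta|^2\ge-\frac{\alpha_j^2|\zeta|^2}{\alpha_j-p}\ge-\frac{C\log K}{K}.\tag{19}
$$

The last step uses regularity and $\|H-H^\circ\|_F\le r$.

For user $k$, we have $\tilde X_k\succeq(p/\gamma)uu^H-\tilde\alpha_kP$. Minimizing over $\xi$ gives

$$
\tilde q_k(x)\ge\theta(p)-\eta,\qquad\theta(p):=\frac{\alpha p}{p+\gamma\alpha}-\alpha\epsilon^2-\sigma^2.
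$$

On the other hand, (12), (13) and $X_k^\circ\preceq\|w_k\|^2I/\gamma$ give, for $b\in[0,1]$,

$$
-\eta\le q_k^\circ(bh_k)\le\frac{\lambda\sigma^2}{\gamma}b^2+\alpha\big((1-b)^2-\epsilon^2\big)-\sigma^2+\eta.
$$

Minimizing over $b$ shows that $\theta(\lambda\sigma^2)\ge-\eta$. Since $\theta$ is strictly increasing, $\tilde q_k\ge c_0$ for a constant $c_0>0$.

Finally, $\sum_j\operatorname{Tr}\tilde G_j\le\operatorname{Tr}S+p$. By (17)–(19),

$$
p\ge c_0\lambda_k-\frac{C\log K}{K}\sum_j\lambda_j\ge c_0\lambda_k-C\log K.\qquad∎
$$

The spherical constraint now compensates for the possible singularity of $D_k$. In integrals against $\pi_k$, write $e=x-y_k$. From (12) and (18),

$$
\int\|e\|^2d\pi_k=-2\operatorname{Re}\int d_k^He\,d\pi_k+\eta\lambda_k.
$$

For any Hermitian $D$ and any vector $v$, split $d_k=Dv+(d_k-Dv)$. Apply the Cauchy–Schwarz inequality to the first part and $2\|d_k-Dv\|\|e\|\le2\|d_k-Dv\|^2+\|e\|^2/2$ to the second. This gives

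$$
\int\|e\|^2d\pi_k\le4\|v\|\Big(\lambda_k\int\|De\|^2d\pi_k\Big)^{1/2}+4\lambda_k\|d_k-Dv\|^2+\eta\lambda_k.\tag{20}
$$

**Lemma 7.** *The vectors $b_k=\int(x-h_k)\,d\pi_k$ satisfy $\sum_k\|b_k-\lambda d_k\|^2\le\eta K$.*

*Proof.* Apply (17) to $\tilde G_k=w_kw_k^H$ and $\tilde\alpha_k=\alpha$. Its left side is $\eta K$. Since $\int\|e\|\,d\pi_k\le C\lambda_k$, (13) gives

$$
\sum_kw_k^HZ_kw_k+\sum_k\int e^HD_k^\circ e\,d\pi_k\le\eta K.\tag{21}
$$

All terms are nonnegative, and $\|D_k^\circ e\|^2\le Ce^HD_k^\circ e$. Sum (20) with $D=D_k^\circ$ and $v=v_k$. Lemmas 5 and 6 yield

$$
\sum_k\int\|e\|^2d\pi_k\le K\big(s^{-1}\eta+C\sqrt s\log K+\eta\big).
$$

Taking $s=K^{-\kappa}$ with a sufficiently small $\kappa>0$, we obtain

$$
\sum_k\int(\|e\|+\|e\|^2)\,d\pi_k\le\eta K.\tag{22}
$$

Let $\ell=(\lambda_1,\dots,\lambda_K)^T$. If each $\pi_j$ is replaced by a mass $\lambda_j$ at $y_j$, then $w_k^HZ_kw_k$ becomes $\|w_k\|^2-(L\ell)_k$. The total absolute change is at most $\eta K$, by (22) and the bound

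$$
\sum_k\big||w_k^Hx|^2-|w_k^Hy_j|^2\big|\le\|W\|^2\|x-y_j\|(\|x\|+\|y_j\|).
$$

Also $\|w_k\|^2=\lambda(L\mathbf 1)_k+\eta$. Hence (21) gives $\|L(\ell-\lambda\mathbf 1)\|_1\le\eta K$. By (16) and Lemma 6, $\sum_k|\lambda_k-\lambda|^2\le\eta K$.

Finally,

$$
b_k-\lambda d_k=(\lambda_k-\lambda)d_k+\int e\,d\pi_k,
$$

and the squared norm of the last term is at most $\lambda_k\int\|e\|^2d\pi_k$. Lemma 6 and (22) complete the proof. ∎

The estimates so far have size $\eta K$, so they allow exceptional users. Comparing two nearby instances removes the factor $K$. Let primes denote any primal and dual optimal solutions, and their associated quantities, for the data $H'=H^\circ$. Lemmas 3–7 apply to both instances with the same $W$ and $Y$.

**Lemma 8.** *We have $\sum_k\int q_k'\,d\pi_k\le\eta$.*

*Proof.* Put $\Delta_k=h_k'-h_k$. Apply (17) to the primed primal solution and the unprimed dual solution. By (18),

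$$
\operatorname{Tr}S'-\operatorname{Tr}S\ge\sum_k\int q_k'\,d\pi_k+\sum_k\alpha_k'\big(2\operatorname{Re}\Delta_k^Hb_k-\lambda_k\|\Delta_k\|^2\big).
$$

Exchanging the instances and dropping nonnegative terms gives

$$
\operatorname{Tr}S-\operatorname{Tr}S'\ge\sum_k\alpha_k\big(-2\operatorname{Re}\Delta_k^Hb_k'-\lambda_k'\|\Delta_k\|^2\big).
$$

Add the two inequalities and use Lemmas 3 and 6:

$$
\sum_k\int q_k'\,d\pi_k\le2r\Big(\sum_k\|\alpha_kb_k'-\alpha_k'b_k\|^2\Big)^{1/2}+Cr^2\log K.
$$

By Lemmas 4 and 7 and $d_k'=d_k-\Delta_k$, both families $\{\alpha_kb_k'\}$ and $\{\alpha_k'b_k\}$ have total squared distance at most $\eta K$ from $\{\alpha\lambda d_k\}$. Since $r^2K=C_1^2\log K$, the right side is $\eta$. ∎

**Theorem 9.** *Suppose that Assumption R holds, as it does in the i.i.d. Rayleigh model. Let all users share the fixed parameters $\gamma,\sigma,\epsilon>0$, and let $\epsilon_c$ be given by (2).*

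*If $\epsilon>\epsilon_c$, then (RP) and (SDR) are infeasible w.h.p.*

*If $\epsilon<\epsilon_c$, let $\lambda$ solve $\Psi(\lambda)=1/(1+\gamma)$, and construct $W,Y$ from $H$ by (10). There is $a>0$ such that the following hold w.h.p.*

1. *(SDR) is feasible, its optimal matrices $G_k$ are unique, and every $G_k$ has rank one. Their factors solve (RP) globally.*
2. *The optimal power per user is $\lambda\sigma^2+O(K^{-a})$.*
3. *The beamformer $(1+K^{-a})W$ is feasible for (RP), and $K^{-1}\sum_k\|G_k-w_kw_k^H\|_1\le K^{-a}$.*
4. *Let $\hat y_k$ be the point of $\mathcal U_k$ nearest to $y_k$. The perfect-CSI problem with channels $\hat y_1,\dots,\hat y_K$ also has optimal power per user $\lambda\sigma^2+O(K^{-a})$.*

*Proof.* Infeasibility is Lemma 1. Let $\epsilon<\epsilon_c$. Since $H$ is regular w.h.p., Lemmas 3 and 4 with $H^\circ=H$ give feasibility and assertions 2 and 3.

For assertion 4, the robust optimum is an upper bound. For the lower bound, $\hat Y-Y$ equals $Y-H$ times a diagonal matrix with entries $\eta$, by (12). So $\|\hat Y-Y\|\le\eta$. Any design feasible for the channels $\hat y_k$ therefore has $\sum_ky_k^HX_ky_k\ge K\sigma^2-\eta\operatorname{Tr}S$. Now (15) gives $(1+\eta)\operatorname{Tr}S\ge K\lambda\sigma^2$.

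We prove assertion 1 in four steps.

*Step 1: most users of a regular instance are good.* Let $s=K^{-\kappa}$, with $\kappa>0$ to be chosen. Apply Lemmas 3 and 5 to a regular instance $H'=H^\circ$, and let $v_k'$ be the vectors of Lemma 5. There are a constant $C_2$ and a deterministic $\eta_1=CK^{-a}$, both independent of $s$, such that

$$
\frac1K\sum_kq_k'(y_k)\le\eta_1,\qquad\frac1K\sum_k\|d_k'-D_k'v_k'\|^2\le C_2\sqrt s+s^{-4}\eta_1.
$$

Call $k$ *good for $H^\circ$* if some optimal solution at $H^\circ$ satisfies

$$
q_k'(y_k)\le8\eta_1,\qquad\|d_k'-D_k'v_k'\|^2\le8(C_2\sqrt s+s^{-4}\eta_1).\tag{23}
$$

By Markov's inequality, at least $3K/4$ users are good.

*Step 2: every user is good for a nearby instance.* Let $\mathcal F_k$ be the closure of the set of regular matrices for which $k$ is good. The construction commutes with permutations of the users, so all $\mathcal F_k$ have the same probability. Each regular matrix lies in at least $3K/4$ of them. Hence

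$$
\Pr(H\in\mathcal F_k)\ge\tfrac34\Pr(H\text{ is regular})\ge\tfrac12.
$$

By (C2), the choice of $r$ and a union bound, the following event has probability at least $1-1/K$. For each $k$ there is a regular $H^\circ$, depending on $k$, such that $k$ is good for $H^\circ$ and $\|H-H^\circ\|_F<r$.

*Step 3: every dual measure is concentrated.* On this event, fix a dual optimal solution $\{\pi_j\}$ at $H$. For a given $k$, take the corresponding $H^\circ$, its matrix $Y$, and a primed solution satisfying (23). By (9),

$$
\|D_k'(x-y_k)\|^2\le C\big(q_k'(x)+q_k'(y_k)\big).
$$

Since all $q_j'$ are nonnegative, Lemmas 6 and 8 give $\int\|D_k'e\|^2d\pi_k\le\eta$. Apply (20) with $D=D_k'$ and $v=v_k'$. Using (23) and $\|d_k-d_k'\|\le r$, we obtain

$$
\int\|x-y_k\|^2d\pi_k\le s^{-1}\eta+C\log K\,(\sqrt s+s^{-4}\eta)+\eta.
$$

The exponents in these $\eta$'s do not depend on $s$. For a sufficiently small fixed $\kappa$, the right side tends to zero uniformly in $k$.

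*Step 4: rank and uniqueness.* Write $R_k=\lambda_k\bar x_k\bar x_k^H+\Xi_k$, where $\bar x_k$ is the barycenter of $\pi_k$ (or $0$ if $\lambda_k=0$). Then $\Xi_k\succeq0$, and Step 3 gives

$$
\operatorname{Tr}\Xi_k\le\int\|x-y_k\|^2d\pi_k<\gamma
$$

for every $k$. We now argue as in [5, 6]. We have

$$
Z_k\succeq(I-\Xi_k/\gamma)-\lambda_k\bar x_k\bar x_k^H/\gamma,
$$

and the matrix in parentheses is positive definite. So the null space of $Z_k$ has dimension at most one. Every primal optimal solution has $Z_kG_k=0$ and $G_k\ne0$. Hence $\operatorname{rank}G_k=1$.

Any two optimal solutions thus use the same beam directions. Giving each user the smaller of its two powers preserves feasibility. This would lower the total power unless the two solutions coincide. ∎

## 5. Examples

This section specializes to the i.i.d. Rayleigh model. By (1) and (2), $\epsilon_c>0$ exactly when $c\gamma/(1+\gamma)<1$, the familiar perfect-CSI load condition [7, 11]. If $c<1$, then $\epsilon_c^2\sim(1-\sqrt c)^2/(1+\gamma)$ as $\gamma\to\infty$.

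For $M=K$, the density (1) is $\pi^{-1}\sqrt{4-t^2}$. Substituting $t=2\sin(\psi/2)$ gives the threshold in parametric form:

$$
\frac1{1+\gamma}=\frac{\psi+\sin\psi}{\pi},\qquad\epsilon_c^2=\frac{2\psi-\sin2\psi}{2\pi},\qquad0<\psi<\pi.
$$

For $\gamma=1,3,9$, this gives $\epsilon_c\approx0.326,\ 0.114,\ 0.029$. As $\gamma\to\infty$, we have $\epsilon_c^2\sim\pi^2/(12(1+\gamma)^3)$. Thus, for small errors, the limiting supportable SINR grows like $\epsilon^{-2}$ when $c<1$, but only like $\epsilon^{-2/3}$ at full load.

In [3], uniqueness of the worst-case errors is tested numerically through the smallest eigenvalue of $X_k+\alpha_kI$. Near the threshold this margin disappears in the limit, although the relaxation remains tight.

**Proposition 10.** *In the i.i.d. Rayleigh model with $\epsilon_c>0$, there is $\epsilon_1\in(0,\epsilon_c)$ with the following property. For each fixed $\epsilon\in(\epsilon_1,\epsilon_c)$, the average over $k$ of the smallest eigenvalue of $X_k+\alpha_kI$ at an optimum tends to zero in probability.*

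*Proof.* Choose $F$ with $\int_0^FQ^2=\epsilon^2$. In (3), take the trial function equal to $0$ on the lowest fraction $F$ of $\nu$ and to $t$ elsewhere. This gives

$$
1-\beta\ge F+\frac{1-F}{1+\lambda t_+^2}.
$$

As $\epsilon\uparrow\epsilon_c$ we have $F\to1-\beta$, so $\lambda\to\infty$. By (4), $\epsilon\le\rho/(2\sqrt\lambda)$, so also $\rho\to\infty$.

Again by (4), $z$ always lies within $2/\rho$ of $0$ or of $1$. Since $\mathbb Ez=\beta$ and $\nu(\{0\})<1-\beta$, both alternatives occur on subsets of $(t_-,t_+)$ of positive measure once $\epsilon$ is close to $\epsilon_c$. The monotone function $y$ then jumps at a point of $(t_-,t_+)$. Its two one-sided limits both maximize $J_t$ there. By (4) and (5), $\rho z(1-z)=1$ at both limits. Hence $\operatorname{ess\,sup}w^2=\alpha$.

By Lemma 4, $\operatorname{Tr}(S-pI)_+$ is therefore of order $K$ for every fixed $p<\alpha$. Since $\|S\|\le C$, the second largest eigenvalue of $S$ is at least $\alpha-o(1)$. As $G_k$ has rank one, the smallest eigenvalue of $X_k+\alpha_kI$ lies in $[0,\alpha_k-\alpha+o(1)]$. Averaging over $k$ and applying Lemma 4 completes the proof. ∎

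## 6. Conclusion

For large Rayleigh systems with equal user parameters, the SDP relaxation of robust beamforming is exact with high probability at every fixed radius below the feasibility threshold. The threshold and the optimal power are given by scalar formulas. Regularized channel inversion applied to the matrix $Y$ is asymptotically optimal.

The result is asymptotic and does not cover $\epsilon=\epsilon_c$. It also leaves open whether the exact uniqueness assumed in [3] holds, since vanishing variance of the dual measures is enough for tightness. Extending the theorem to users with different targets, radii or path losses would require a replacement for the spectral construction (10).
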